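\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CondG}{\operatorname{CondG}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{The optimal radius of the Newton conditional gradient method\\ for constrained nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the local convergence of the Newton conditional gradient method of Gon\c calves and Melo under a majorant condition. For a projection tolerance $\theta<1/2$, their convergence radius is $\rho(\sqrt{2\theta})$, where $\rho$ is a nonincreasing function and $\rho(0)$ is the radius of Newton's method. For every $\theta<1$ we obtain a radius lying between $\rho(1.268\,\theta)$ and $\rho(\theta)$. It is exactly optimal for a class of majorants that includes the H\"older and Smale ones: the method can leave any larger ball in one iteration. For the Lipschitz and Smale majorants and $0<\theta\le 1/20$, it can even cycle at any larger distance from the solution. We also show that a constant tolerance preserves the order of Newton's method when the solution lies in the relative interior of the constraint set, while the worst-case linear rate at boundary solutions is exactly $\sqrt\theta$.
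\end{abstract}

\noindent{\bf Keywords:} constrained nonlinear systems; Newton method; conditional gradient method; majorant condition; optimal convergence radius.

\section{Introduction}

This paper is concerned with the constrained system
\begin{equation}\label{eq:p}
F(x)=0,\qquad x\in C,
\end{equation}
where $C$ is a compact convex subset of an open set $\Omega\subset\R^n$ and $F:\Omega\to\R^n$ is continuously differentiable. The Newton conditional gradient (Newton-CondG) method of Gon\c calves and Melo \cite{GM} computes a Newton step $s_k$ and then restores feasibility by Frank--Wolfe iterations \cite{FW}, which are stopped once the duality gap is at most $\theta_k\|s_k\|^2$. Their main theorem \cite[Theorem~6]{GM} assumes a majorant condition and $\theta_k\le\theta<1/2$. It gives convergence, with asymptotic rate at most $\sqrt{2\theta}$, within a radius that we denote by $\rho(\sqrt{2\theta})$; see \eqref{eq:rho}. The number $\rho(0)$ is the optimal radius of the unconstrained Newton method \cite{F,TW}.

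This analysis has been carried over to inexact Newton-like steps \cite{GO}, to nonsmooth equations and general feasible inexact projections \cite{OF}, and to quasi-Newton methods for generalized equations \cite{SFS}. These papers all account for the projection by an additive error $\sqrt{2\theta_k}\|s_k\|$. Tighter choices of the majorant function are the subject of \cite{Ext}; here the majorant is part of the data. In a study of Levenberg--Marquardt methods, Gon\c calves, Gon\c calves and Oliveira \cite[Proposition~1]{GGO} reduced the additive error to $\sqrt{\theta_k}\|s_k\|$. Inserting their estimate in the proof of \cite{GM} gives the range $\theta<1$, the rate $\sqrt\theta$ and the radius $\rho(\sqrt\theta)$. We regard these three facts as known and take them as our benchmark. To our knowledge, the optimal radius has not been determined for any $\theta>0$.

We prove convergence of the same method within a radius $r(\theta)$ such that
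\[
\rho\big((3-\sqrt3)\theta\big)\le r(\theta)\le\rho(\theta).
\]
It exceeds the benchmark for every $\theta\in(0,1)$, unless the benchmark already fills the domain of the majorant. For the usual majorants, inexactness therefore reduces the radius by an amount of order $\theta$ rather than $\sqrt\theta$. We then show by planar examples that $r(\theta)$ is exactly optimal, in the senses stated in Theorem~\ref{th:opt}. Two ideas lead to this radius. The first is an integral inequality that restricts the direction of the Newton error as well as its length. The second is to test the stopping criterion at a well-chosen point between the solution and the current iterate.

Concerning rates, superlinear convergence is obtained in \cite{GM,GO,OF,GGO} only when $\theta_k\to0$. We show that this requirement is unnecessary for solutions in the relative interior of $C$. We also show that the rate $\sqrt\theta$ and the range $\theta<1$ cannot be improved for boundary solutions.

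The scalar quantities that define the radius are studied in Section~\ref{sec:pre}. Section~\ref{sec:main} recalls the method and proves the convergence theorem and its optimality. Section~\ref{sec:special} treats the H\"older-like and Smale conditions, and Section~\ref{sec:num} compares the radii numerically.

\vspace{2mm}
\noindent{\bf Notation and basic assumptions:}
We use the Euclidean inner product and norm, and the induced operator norm. The open ball with center $x$ and radius $t$ is $B(x,t)$. We fix $x_*\in C$ with $F(x_*)=0$ and $F'(x_*)$ nonsingular, and we suppose that $C\ne\{x_*\}$. The distance from $x_*$ to the relative boundary of $C$ is $\delta_*\ge0$. When $F'(x)$ is nonsingular, we write $N_F(x):=x-F'(x)^{-1}F(x)$.

\section{Preliminary results}\label{sec:pre}

In this section we define $r(\theta)$ and bound it explicitly. Let $R\in(0,+\infty]$ and let $f:[0,R)\to\R$ be continuously differentiable, with
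\begin{itemize}
\item[{\bf h1.}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2.}] $f'$ strictly increasing.
\end{itemize}
Put $\nu:=\sup\{t\in[0,R):f'(t)<0\}$ and, for $t\in(0,\nu)$,
\[
n_f(t):=t-\frac{f(t)}{f'(t)},\qquad q(t):=\frac{|n_f(t)|}{t},\qquad \omega(t):=\frac{1-q(t)}{1+q(t)}.
\]
For $\lambda\in[0,1)$ let
\begin{equation}\label{eq:rho}
\rho(\lambda):=\sup\{\delta\in(0,\nu):\ \omega(t)>\lambda\ \text{ for all } t\in(0,\delta)\},
\end{equation}
and set $\rho(\lambda):=0$ for $\lambda\ge1$. Since $\omega>\lambda$ is equivalent to $(1+\lambda)q+\lambda<1$, this is the scalar $\rho$ of \cite{GM}, where the tolerances satisfy $\theta_k\le\lambda^2/2$.

\begin{proposition}\label{pr:basic}
\begin{itemize}
\item[a)] On $(0,\nu)$, $n_f$ is negative and $|n_f|$ is increasing. Moreover, $q(t)\to0$ as $t\downarrow0$.
\item[b)] The function $\rho$ is positive and nonincreasing on $[0,1)$. If $0\le\lambda'<\lambda<1$ and $\rho(\lambda)<R$, then $\rho(\lambda)<\rho(\lambda')$.
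\end{itemize}
\end{proposition}
\begin{proof}
Item (a) follows from $-n_f(t)=|f'(t)|^{-1}\int_0^t[f'(t)-f'(s)]\,ds$. It gives $\omega(t)\to1$ as $t\downarrow0$, and hence the first part of (b). If $\nu<R$, then $f'(\nu)=0$, so $\omega(t)\to-1$ as $t\uparrow\nu$. Thus $\rho(\lambda)<R$ implies $\rho(\lambda)<\nu$ and $\omega(\rho(\lambda))=\lambda>\lambda'$. Continuity of $\omega$ completes the proof.
\end{proof}

For $(a,c)\in\R^2_+$ we always write
\[
m:=\sqrt{a^2+c^2},\qquad D:=\sqrt{(1+a)^2+c^2}.
\]
On the quarter disc $\Delta:=\{(a,c)\in\R^2_+:m<1\}$ we also define
\begin{equation}\label{eq:Theta}
b:=\sqrt{1-a^2},\qquad \Theta(a,c):=\frac{b(b-c)}{D^2}.
\end{equation}
There we have $c<b$ and $0<\Theta\le1$, and $\Theta$ is strictly decreasing in each variable.

For $t\in(0,\rho(0))$, let $\mu_t$ be the Stieltjes measure on $[0,1]$ of the increasing function $\tau\mapsto f'(\tau t)$, and set
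\begin{equation}\label{eq:Y}
Y(t):=\Big\{(a,c)\in\R^2_+:\ m\le\int_0^1\sqrt{(\tau+a)^2+c^2}\,d\mu_t(\tau)\Big\},\qquad
\vartheta(t):=\min_{Y(t)}\Theta .
\end{equation}
The next proposition shows that the closed set $Y(t)$ is a nonempty compact subset of $\Delta$, so the minimum exists. As will be seen, $Y(t)$ describes the possible Newton errors at distance $t$ from the solution, and $\vartheta(t)$ is the critical tolerance at that distance. Our radius is
\begin{equation}\label{eq:r}
r(\theta):=\sup\Big\{\delta\in(0,\rho(0)):\ \inf_{0<t\le\delta}\vartheta(t)>\theta\Big\},\qquad\theta\in[0,1).
\end{equation}

\begin{proposition}\label{pr:Y}
Let $t\in(0,\rho(0))$, $q=q(t)$ and $\omega=\omega(t)$. Then:
\begin{itemize}
\item[a)] $(q,0)\in Y(t)$, and every $(a,c)\in Y(t)$ satisfies $m\le q<1$ and $\omega D^2\le b^2-\frac32c^2$;
\item[b)] $\displaystyle\max\Big\{\frac{\omega}{3-\sqrt3},\frac{\omega(1+\omega)}2\Big\}\le\vartheta(t)\le\omega$;
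\item[c)] every minimizer of $\Theta$ on $Y(t)$ satisfies $c\le 2b/3$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Integration by parts and $f(t)/t=(1+q)f'(t)$ give
\[
\int_0^1\tau\,d\mu_t=q|f'(t)|,\qquad \int_0^1(1-\tau)\,d\mu_t=1-(1+q)|f'(t)|.
\]
By convexity, $\sqrt{(\tau+a)^2+c^2}\le(1-\tau)m+\tau D$, with equality if $c=0$. Hence membership in $Y(t)$ implies
\begin{equation}\label{eq:apol}
(1+q)m\le qD,
\end{equation}
and is equivalent to \eqref{eq:apol} if $c=0$. So $(q,0)\in Y(t)$. Since $D\le1+m$, \eqref{eq:apol} gives $m\le q$. It also gives $0<\omega\le1-2m/D$. Using $m/D\ge a/(1+a)$ and $a<1$, we obtain
\[
\omega D^2\le\frac{D^2-4m^2}{1+2m/D}\le\frac{1+a}{1+3a}\big[(1-a)(1+3a)-3c^2\big]\le b^2-\frac32c^2 .
\]

(b) The upper bound holds because $\Theta(q,0)=\omega$. The first lower bound follows from (a) and the identity
\[
(3-\sqrt3)\,b(b-c)-\Big(b^2-\frac32c^2\Big)=\frac32\Big(c-\frac{3-\sqrt3}{3}\,b\Big)^2 .
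\]
By the Cauchy--Schwarz inequality, $b(b-c)=1-(a^2+bc)\ge1-m$. Thus $\Theta\ge(1-q)/(1+q)^2=\omega(1+\omega)/2$ on $Y(t)$.

(c) At a minimizer, (b) and (a) yield $b(b-c)\le\omega D^2\le b^2-\frac32c^2$.
\end{proof}

\begin{corollary}\label{cor:sandwich}
For $\theta\in[0,1)$ let
\[
\lambda_\theta:=\min\Big\{(3-\sqrt3)\theta,\ \frac{\sqrt{1+8\theta}-1}{2}\Big\}.
\]
Then $0<\rho(\lambda_\theta)\le r(\theta)\le\rho(\theta)$. If $\theta>0$, then $\rho(\sqrt\theta)<R$ implies $\rho(\sqrt\theta)<r(\theta)$, and $r(\theta)<R$ implies $r(\theta)<\rho(0)$.
\end{corollary}
\begin{proof}
The second number in the minimum solves $\lambda(1+\lambda)/2=\theta$. Hence $\lambda_\theta<1$, and $\lambda_\theta<\sqrt\theta$ if $\theta>0$. For $0<\delta<\rho(\lambda_\theta)$, continuity gives $\inf_{(0,\delta]}\omega>\lambda_\theta$, so $\inf_{(0,\delta]}\vartheta>\theta$ by Proposition~\ref{pr:Y}(b). This proves the lower bound. The upper bound follows from $\vartheta\le\omega$. The last two claims follow from these bounds and Proposition~\ref{pr:basic}(b).
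\end{proof}

\section{The method and its convergence analysis}\label{sec:main}

We first recall the method, then prove the convergence theorem, and finally show that the theorem is sharp.

\subsection{The Newton-CondG method}

For $y\in\R^n$ and $z\in C$, define the gap
\[
g_C(y,z):=\max_{u\in C}\langle z-y,z-u\rangle .
\]
The method of \cite{GM} can be stated as follows.

\medskip\hrule\medskip
\noindent{\bf Newton-CondG method}
\begin{description}
\item[Step 0.] Choose $x_0\in C$ and tolerances $\theta_k\ge0$. Put $k=0$.
\item[Step 1.] Stop if $F(x_k)=0$. Otherwise put $y_k=N_F(x_k)$ and $s_k=y_k-x_k$.
\item[Step 2.] Put $x_{k+1}=\CondG(y_k,x_k,\theta_k\|s_k\|^2)$, increase $k$ and return to Step 1.
\end{description}
\noindent{\bf Procedure} $\CondG(y,x,\varepsilon)$
\begin{description}
\item[P0.] Put $z_1=x$ and $j=1$.
\item[P1.] Call an oracle for a minimizer $u_j$ of $\langle z_j-y,\cdot\rangle$ on $C$. If $\langle z_j-y,z_j-u_j\rangle\le\varepsilon$, output $z_j$.
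\item[P2.] Let $z_{j+1}$ be the point of the segment $[z_j,u_j]$ nearest to $y$, increase $j$ and return to P1.
\end{description}
\hrule\medskip

If $\varepsilon>0$, each execution of P2 reduces $\|z_j-y\|^2$ by at least $\min\{\varepsilon,\varepsilon^2/(\operatorname{diam}C)^2\}$, so the procedure is finite. For $\varepsilon=0$ its output is understood to be the exact projection. In both cases,
\begin{equation}\label{eq:adm}
x_{k+1}\in C,\qquad g_C(y_k,x_{k+1})\le\theta_k\|s_k\|^2 .
\end{equation}
We call a sequence \emph{admissible} if it is generated as above, but with an arbitrary point satisfying \eqref{eq:adm} in Step~2. Such points are the feasible inexact projections of \cite{OF}. Every Newton-CondG sequence is admissible.

\subsection{Convergence of the Newton-CondG method}

We use the majorant condition of \cite{F,GM}, but only at feasible points.
\begin{itemize}
\item[{\bf A1.}] The function $f$ satisfies {\bf h1} and {\bf h2}, and for all $x\in C\cap B(x_*,R)$ and $\tau\in[0,1]$,
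\begin{equation}\label{eq:maj}
\big\|F'(x_*)^{-1}[F'(x)-F'(x_*+\tau(x-x_*))]\big\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|).
\end{equation}
\end{itemize}
In \cite{GM}, \eqref{eq:maj} is required on a whole ball $B(x_*,\kappa)\subset\Omega$, and the radius is capped by $\kappa$. That setting is covered by taking $R=\kappa$.

To a pair $x\ne x_*$, $y\in\R^n$ we attach the normalized quantities
\begin{equation}\label{eq:coord}
t=\|x-x_*\|,\quad e=\frac{x-x_*}{t},\quad v=\frac{y-x_*}{t},\quad a=|\langle v,e\rangle|,\quad c=\|v-\langle v,e\rangle e\|.
\end{equation}
Note that $m=\|v\|$. The first lemma locates the Newton iterate.

\begin{lemma}\label{lem:newton}
Assume {\bf A1}, and let $x\in C$ with $0<\|x-x_*\|<\rho(0)$. Then $F'(x)$ is nonsingular and, for $y=N_F(x)$,
\begin{equation}\label{eq:int}
\|v\|\le\int_0^1\|\tau e-v\|\,d\mu_t(\tau).
\end{equation}
In particular, $(a,c)\in Y(t)$, $\|y-x_*\|\le|n_f(t)|<t$ and $F(x)\ne0$.
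\end{lemma}
\begin{proof}
Let $J(\tau):=F'(x_*)^{-1}F'(x_*+\tau te)$. The segment $[x_*,x]$ lies in $C$, so \eqref{eq:maj} gives
\[
\|J(\tau_2)-J(\tau_1)\|\le f'(\tau_2t)-f'(\tau_1t),\qquad 0\le\tau_1\le\tau_2\le1 .
\]
In particular $\|J(1)-I\|\le1+f'(t)<1$, so $F'(x)$ is nonsingular. The Newton equation reads $J(1)(e-v)=\int_0^1J(\tau)e\,d\tau$. Riemann--Stieltjes integration by parts, with $J(0)=I$, yields
\[
\int_0^1dJ(\tau)\,(\tau e-v)=J(1)(e-v)+v-\int_0^1J(\tau)e\,d\tau=v .
\]
Bounding the Riemann--Stieltjes sums by the first display proves \eqref{eq:int}. Since $\|\tau e-v\|^2\le(\tau+a)^2+c^2$, we have $(a,c)\in Y(t)$. Hence $\|v\|\le q(t)<1$ by Proposition~\ref{pr:Y}(a). In particular $y\neq x$, that is, $F(x)\ne0$.
\end{proof}

The second lemma concerns the projection. Item (a) combines two familiar devices: working with squared distances, as in the analysis of inexact gradient projection \cite{AFP}, and testing the gap on a ball around an interior solution \cite{GuM}. Item (b) is the estimate that determines the radius.

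\begin{lemma}\label{lem:proj}
Let $x,z\in C$ with $x\ne x_*$, let $y\in\R^n$ and $\theta\ge0$, and suppose that $g_C(y,z)\le\theta\|y-x\|^2$.
\begin{itemize}
\item[a)] For every $\delta\in[0,\delta_*]$,
\[
(\|z-x_*\|+\delta)(\|z-x_*\|-\|y-x_*\|)\le\theta\|y-x\|^2 .
\]
\item[b)] With the notation \eqref{eq:coord}, if $m<1$ and $\theta<\Theta(a,c)$, then
\[
\|z-x_*\|\le\Big[1-\tfrac12(1-m)\big(\Theta(a,c)-\theta\big)\Big]\|x-x_*\| .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) We may assume $z\ne x_*$. Let $\hat z=(z-x_*)/\|z-x_*\|$ and $u=x_*-\delta\hat z\in C$. Then
\[
\langle z-y,z-u\rangle=(\|z-x_*\|+\delta)\langle z-y,\hat z\rangle\ge(\|z-x_*\|+\delta)(\|z-x_*\|-\|y-x_*\|).
\]

(b) Write $\Theta=\Theta(a,c)$, $w=(z-x_*)/t$ and $\zeta=\|w\|$. For $\sigma\in[0,1]$, testing the gap at $x_*+\sigma(x-x_*)\in C$ gives
\begin{equation}\label{eq:test}
\zeta^2-\|v+\sigma e\|\,\zeta+\sigma\langle v,e\rangle\le\langle w-v,w-\sigma e\rangle\le\theta\|e-v\|^2 .
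\end{equation}

Suppose first that $\langle v,e\rangle=-a$, so that $\|e-v\|=D\ge1$. Choose $\sigma=a(1-c/b)$. Then $\|v+\sigma e\|=c/b$, and \eqref{eq:test} becomes
\[
\zeta^2-(c/b)\zeta-a^2(1-c/b)\le\theta D^2.
\]
Subtracting $b^2(1-c/b)=\Theta D^2$, we get
\begin{equation}\label{eq:case1}
(1-\zeta)(\zeta+1-c/b)\ge(\Theta-\theta)D^2\ge\Theta-\theta .
\end{equation}

Suppose now that $\langle v,e\rangle=a$. Since $\|e-v\|\le2$, we have $D^2=\|e-v\|^2+4a\ge(1+a)\|e-v\|^2$. Moreover,
\[
b(b-c)=(1-m^2)\frac{b}{b+c}\le(1-m)\frac{1+a+c}{1+c}\le(1-m)(1+a).
\]
Hence $\Theta\|e-v\|^2\le1-m$. Using this in \eqref{eq:test} with $\sigma=0$, and recalling that $\Theta\le1$, we get
\begin{equation}\label{eq:case2}
(1-\zeta)(\zeta+1-m)\ge(1-m)(1-\theta/\Theta)\ge(1-m)(\Theta-\theta).
\end{equation}

In \eqref{eq:case1} and \eqref{eq:case2} the second factor on the left is positive, so $\zeta<1$. That factor is therefore at most $2$, which proves (b).
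\end{proof}

We can now prove the main convergence result. It uses the functions
\[
\Phi_k(t):=|n_f(t)|+\min\Big\{\sqrt{\theta_k}\,(t+|n_f(t)|),\ \frac{\theta_k}{\delta_*}(t+|n_f(t)|)^2\Big\}.
\]
Here and below, the second entry of such a minimum is omitted when $\delta_*=0$.

\begin{theorem}\label{th:main}
Assume {\bf A1}. Let $\theta\in[0,1)$, $\{\theta_k\}\subset[0,\theta]$ and $x_0\in C\cap B(x_*,r(\theta))\setminus\{x_*\}$. Put
\[
t_0:=\|x_0-x_*\|,\qquad \vartheta_0:=\inf_{0<t\le t_0}\vartheta(t)>\theta,\qquad \beta:=1-\tfrac12\vartheta_0(\vartheta_0-\theta)<1 .
\]
Then the Newton-CondG sequence, and more generally every admissible sequence, is well defined, remains in $C\cap B(x_*,r(\theta))$, and either terminates at $x_*$ or converges to $x_*$. The errors $d_k:=\|x_k-x_*\|$ have the following properties.
\begin{itemize}
\item[a)] We have $d_{k+1}\le\min\{\beta d_k,\Phi_k(d_k)\}$. Consequently $d_k\le t_k$, where $t_{k+1}:=\min\{\beta t_k,\Phi_k(t_k)\}$.
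\item[b)] If the sequence is infinite, then $\limsup_k d_{k+1}/d_k\le(\limsup_k\theta_k)^{1/2}$. If in addition $x_*$ lies in the relative interior of $C$, then $d_{k+1}/d_k\to0$.
\item[c)] Suppose that, for some $p\in[0,1]$,
\begin{itemize}
\item[{\bf h3.}] $t\mapsto|n_f(t)|/t^{p+1}$ is nondecreasing on $(0,\nu)$.
\end{itemize}
Then, with $L:=|n_f(t_0)|/t_0^{p+1}$,
\begin{equation}\label{eq:order}
d_{k+1}\le Ld_k^{p+1}+\min\Big\{\sqrt{\theta_k}\,\big(d_k+Ld_k^{p+1}\big),\ \frac{4\theta_k}{\delta_*}d_k^2\Big\}.
\end{equation}
In particular, if $\delta_*>0$, then $d_{k+1}=O(d_k^{p+1})$ even for constant tolerances.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $x_k\in C$ and $0<d_k\le t_0$. By Lemma~\ref{lem:newton}, $F(x_k)\ne0$, the point $y_k$ is well defined, and the pair $(a,c)$ attached to $(x_k,y_k)$ belongs to $Y(d_k)$. By \eqref{eq:Y} and Proposition~\ref{pr:Y},
\[
\Theta(a,c)\ge\vartheta_0>\theta\ge\theta_k,\qquad 1-m\ge1-q(d_k)\ge\omega(d_k)\ge\vartheta_0 .
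\]
Lemma~\ref{lem:proj}(b) gives $d_{k+1}\le\beta d_k$. Well-definedness, the inclusion and convergence follow by induction.

Next, $\|y_k-x_*\|\le|n_f(d_k)|$ and $\|s_k\|\le d_k+|n_f(d_k)|$. So Lemma~\ref{lem:proj}(a) gives
\[
(d_{k+1}+\delta_*)\big(d_{k+1}-|n_f(d_k)|\big)\le\theta_k\big(d_k+|n_f(d_k)|\big)^2 .
\]
If $X:=d_{k+1}-|n_f(d_k)|$ is positive, the left side is at least $\max\{X^2,\delta_*X\}$. Hence $d_{k+1}\le\Phi_k(d_k)$ in all cases. Each $\Phi_k$ is increasing by Proposition~\ref{pr:basic}(a), so $d_k\le t_k$ by induction. This proves (a).

For (b), divide $d_{k+1}\le\Phi_k(d_k)$ by $d_k$ and use $d_k\to0$ and $q(d_k)\to0$. For (c), insert $|n_f(d_k)|\le Ld_k^{p+1}$ and $|n_f(d_k)|\le d_k$ in the same inequality.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} implies \cite[Theorem~6]{GM}, by Corollary~\ref{cor:sandwich}. Its majorizing sequence does not require {\bf h3}.
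\end{remark}

\begin{remark}
Lemma~\ref{lem:proj}(a) also enlarges the radius known for inexact Newton-like steps. Let \eqref{eq:adm} hold for arbitrary points $y_k=x_k+s_k$ such that
\[
\|y_k-x_*\|\le Q(d_k)d_k,\qquad \|s_k\|\le S(d_k)d_k
\]
whenever $d_k\le d_0$, where $Q,S\ge0$ are continuous on $[0,d_0]$. Bounds of this form underlie \cite[Lemma~7]{GO}, and the radius in \cite[Theorem~1]{GO} is defined by $Q+\sqrt{2\theta}\,S<1$. Lemma~\ref{lem:proj}(a) with $\delta=0$ gives
\[
\frac{d_{k+1}}{d_k}\le\frac12\Big(Q(d_k)+\sqrt{Q(d_k)^2+4\theta S(d_k)^2}\Big).
\]
Thus linear convergence holds as soon as $Q+\theta S^2<1$ on $[0,d_0]$. The term $\sqrt{2\theta}\,S$ is replaced by half of its square.
\end{remark}

\subsection{Optimality of the radius, the rate and the tolerance range}

For Newton's method, optimality of $\rho(0)$ is proved by a scalar two-cycle \cite{F,TW}. Our examples use the same idea in the plane, with $x_*=0$, and both $F$ and $C$ must be constructed. We assume {\bf h1}, {\bf h2} and
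\begin{itemize}
\item[{\bf h4.}] $f$ is twice continuously differentiable on $(0,R)$, and $t\mapsto tf''(t)$ is strictly increasing there.
\end{itemize}
Then $f''>0$, and $\mu_t$ has the density $W_t(\tau):=tf''(\tau t)$, which is strictly increasing in $t$. Hence $Y(t)$ increases with $t$ and $\vartheta$ is nonincreasing.

In the next three lemmas, $\theta\in(0,1)$ and $\bar t\in(r(\theta),\rho(0))$ are fixed.

\begin{lemma}\label{lem:point}
There is $(a,c)\in\Delta$ with $a,c>0$ such that
\begin{equation}\label{eq:slack}
\Theta(a,c)<\theta,\qquad m<\int_0^1\sqrt{(\tau+a)^2+c^2}\;W_{\bar t}(\tau)\,d\tau .
\end{equation}
If $\theta\le1/20$, we can also require $b<a$.
\end{lemma}
\begin{proof}
Take $t\in(r(\theta),\bar t)$. Since $\vartheta$ is nonincreasing, \eqref{eq:r} gives $\vartheta(t)\le\theta$. Let $(a,c)$ minimize $\Theta$ on $Y(t)$. Then $\Theta(a,c)\le\theta$, and the second inequality in \eqref{eq:slack} holds because $W_{\bar t}>W_t$. If $a\le b$, then $a\le1/\sqrt2$, and Proposition~\ref{pr:Y}(c) yields
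\[
\Theta(a,c)\ge\frac{1/3}{\frac{1+a}{1-a}+\frac49}\ge\frac{1/3}{3+2\sqrt2+\frac49}>\frac1{20}.
\]
So $\theta\le1/20$ forces $b<a$. Finally, increase $a$ and $c$ slightly. This strictly decreases $\Theta$ and preserves the strict inequalities.
\end{proof}

Fix such a pair and put
\[
e:=(1,0),\qquad v:=(-a,c),\qquad \bar z:=(-a,b),\qquad \varepsilon:=\theta\|e-v\|^2=\theta D^2 .
\]
Let $T$ be the orthogonal reflection of $\R^2$ that exchanges the unit vectors $e$ and $\bar z$. We first realize $v$ as a Newton iterate.

\begin{lemma}\label{lem:G}
There is a $C^\infty$ map $G:\R^2\to\R^2$, equal to the identity near $0$, such that:
\begin{itemize}
\item[a)] for every $t\in[\bar t,R)$, the map $F_t(x):=tG(x/t)$ satisfies \eqref{eq:maj} on all of $B(0,R)$;
\item[b)] $G'(e)$ is nonsingular and $N_G(e)=v$.
\end{itemize}
If $f'$ is convex, we can also require $G\circ T=T\circ G$.
\end{lemma}
\begin{proof}
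By \eqref{eq:slack}, there are $\alpha\in(0,1)$ and a smooth function $\eta$ with compact support in $(0,1)$ such that $0\le\eta\le\alpha W_{\bar t}$ on $(0,1)$ and $\int_0^1\|\tau e-v\|\eta(\tau)\,d\tau\ge m$. After scaling $\eta$ down, we may assume equality. Define
\[
\xi(\tau)=(\xi_1(\tau),\xi_2(\tau)):=\eta(\tau)\frac{\tau e-v}{\|\tau e-v\|},
\]
\[
U(\tau):=\int_0^\tau(\tau-s)\xi_1(s)\,ds,\qquad V(\tau):=\tau\int_0^\tau\xi_2(s)\,ds .
\]
Note that $V''$ has compact support in $(0,1)$.

We next choose two smooth functions $\chi,\psi$ of the polar angle $\varphi\in(-\pi,\pi]$. If $f'$ is not convex, let $\chi\equiv1$. If $f'$ is convex, let $\chi$ be equal to $1$ near $0$, be supported in $(-\pi/4,\pi/4)$, and satisfy
\begin{equation}\label{eq:chi}
\chi^2+(\chi')^2/4\le\alpha^{-2}.
\end{equation}
To obtain it, take a small $\epsilon>0$ and mollify the function that equals $1$ for $|\varphi|\le\epsilon$, equals $\cos(2(|\varphi|-\epsilon)/\alpha)$ for $\epsilon\le|\varphi|\le\epsilon+\alpha\pi/4$, and vanishes elsewhere. Condition \eqref{eq:chi} is convex in $(\chi,\chi')$, so it survives mollification.

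Let $\psi$ have compact support in an open interval around $0$ on which $\chi=1$, and satisfy
\[
\psi(0)=0,\qquad\psi'(0)=1,\qquad|\psi'|\le1,\qquad (\sup|\psi|)\,|V''|\le(1-\alpha)W_{\bar t}\ \text{ on }(0,1).
\]
The support condition and the last inequality are achieved by replacing $\psi(\varphi)$ with $\psi(N\varphi)/N$ for large $N$.

In polar coordinates $(\tau,\varphi)$, set $h:=\chi(\varphi)U(\tau)+\psi(\varphi)V(\tau)$. This function vanishes near the origin and is smooth on $\R^2$. In the polar frame, which is constant along each ray,
\[
\partial_\tau\nabla h=\big(\chi\xi_1+\psi V'',\ \chi'\,(U/\tau)'+\psi'\xi_2\big).
\]
Let $t\in[\bar t,R)$. We claim that
\begin{equation}\label{eq:ray}
\|\partial_\tau\nabla h\|\le W_t(\tau),\qquad 0<\tau<R/t .
\end{equation}
On the angular interval where $\chi=1$, the norm is at most $\|\xi\|+|\psi V''|\le W_t$. Other angles occur only when $f'$ is convex, and there $\psi=\psi'=0$. In that case $W_t$ is nondecreasing, so
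\[
|(U/\tau)'|=\frac1{\tau^2}\Big|\int_0^\tau s\,\xi_1(s)\,ds\Big|\le\frac\alpha2W_t(\tau),
\]
and \eqref{eq:ray} follows from \eqref{eq:chi}.

Define $G(x):=x+h(x)v/m$ if $f'$ is not convex, and
\[
G(x):=x+h(x)\,v/m+h(Tx)\,Tv/m
\]
if $f'$ is convex. In the latter case $G\circ T=T\circ G$. Moreover, the two perturbations are supported in disjoint sectors around $e$ and $\bar z$, because the angle between these vectors exceeds $\pi/2$. Thus, in both cases, \eqref{eq:ray} gives $\|\frac{d}{ds}F_t'(sw)\|\le f''(s)$ for all unit vectors $w$ and all $s\in(0,R)$. Since $F_t'(0)=I$, integration proves (a).

Item (a) with $t=\bar t$ gives $\|G'(e)-I\|\le1+f'(\bar t)<1$. Finally, $h(e)=\int_0^1(1-\tau)\xi_1\,d\tau$ and $\nabla h(e)=\int_0^1\xi\,d\tau$. Hence
\[
h(e)+\langle\nabla h(e),v-e\rangle=-\int_0^1\langle\xi(\tau),\tau e-v\rangle\,d\tau=-m .
\]
Therefore $G(e)+G'(e)(v-e)=v-v=0$, which proves (b).
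\end{proof}

We now construct the constraint sets.

\begin{lemma}\label{lem:C}
\begin{itemize}
\item[a)] There is a convex polygon $C$ containing $0$ and $e$ for which $\|\CondG(v,e,\varepsilon)\|>1$.
\item[b)] There is a convex polygon $C=T(C)$ containing $0$, $e$ and $\bar z$ for which $g_C(v,\bar z)\le\varepsilon$. If $\theta\le1/20$, it can be chosen so that $\CondG(v,e,\varepsilon)=\bar z$.
\end{itemize}
These outputs do not depend on how the oracle breaks ties.
\end{lemma}
\begin{proof}
If $C$ lies in the closed upper half-plane and contains $0$ and $z=(-a,b')$, with $b'>c$, then
\begin{equation}\label{eq:gap}
g_C(v,z)=b'(b'-c).
\end{equation}

(a) By \eqref{eq:slack}, there is $b'>b$ with $b'(b'-c)<\varepsilon$. In particular $0<b'-c<D$. Write $E(\varphi)=(\cos\varphi,\sin\varphi)$ and $e-v=D\,E(\varphi_1)$, where $\varphi_1\in(-\pi/2,0)$. Choose angles $\varphi_1<\dots<\varphi_{N+1}=\pi/2$, with increments less than $\pi/2$, such that
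\[
\prod_{j=1}^N\cos(\varphi_{j+1}-\varphi_j)=\frac{b'-c}{D}.
\]
This is possible by continuity: the product is close to $1$ for large $N$ and equal increments, and it tends to $0$ when one increment tends to $\pi/2$. Put
\[
z_j:=v+D\Big(\prod_{i<j}\cos(\varphi_{i+1}-\varphi_i)\Big)E(\varphi_j),\qquad w_j:=E(\varphi_{j+1}+\pi/2).
\]
Then $z_1=e$ and $z_{N+1}=(-a,b')$. For $j\le N$, the difference $z_{j+1}-z_j$ is a positive multiple of $w_j$, and $w_j$ is orthogonal to $z_{j+1}-v$. For $M>1$ let
\[
u_j:=z_{j+1}+M^{N+1-j}w_j,\qquad C:=\conv\{0,e,u_1,\dots,u_N\}.
\]
Thus $z_{j+1}$ is the point of $[z_j,u_j]$ nearest to $v$. Every $w_j$ has a nonnegative second coordinate, so $C$ lies in the upper half-plane.

Fix $j\le N$. The number $\langle E(\varphi_j),w_i\rangle=\sin(\varphi_j-\varphi_{i+1})$ is nonnegative for $i<j$ and negative for $i=j$. As $M\to\infty$, the functional $\langle z_j-v,\cdot\rangle$ therefore stays bounded below at $0,e,u_1,\dots,u_{j-1}$, and is $O(M^{N-j})$ at $u_{j+1},\dots,u_N$. At $u_j$ it is asymptotic to a negative multiple of $M^{N+1-j}$. Hence, for large $M$, $u_j$ is its unique minimizer on $C$ and $g_C(v,z_j)>\varepsilon$.

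So the procedure generates $z_1,\dots,z_{N+1}$, and it stops at $z_{N+1}$ by \eqref{eq:gap}. Finally, $\|z_{N+1}\|^2=a^2+b'^2>1$.

(b) By \eqref{eq:gap}, the triangle $\conv\{0,e,\bar z\}$ proves the first claim. Now let $\theta\le1/20$, so that $c<b<a$. Put
\[
w:=(-1,1),\qquad u:=e+Mw,\qquad C:=\conv\{0,e,\bar z,u,Tu\}.
\]
The polar angle of $\bar z$ lies in $(3\pi/4,\pi)$, so that of $Tw$ lies in $(0,\pi/4)$. Hence $C=T(C)$ lies in the upper half-plane, and $\langle e-v,w\rangle<0<\langle e-v,Tw\rangle$. For large $M$, the first oracle call has the unique solution $u$, the gap exceeds $\varepsilon$, and
\[
z_2=e+\frac{1+a+c}2\,w,\qquad z_2-v=\frac{1+a-c}2\,(1,1).
\]
The sum of the coordinates equals $0,1,b-a,1$ at $0,e,\bar z,u$, respectively, and it exceeds $b-a$ at $Tu=\bar z+MTw$. So the second call has the unique solution $\bar z$, and
\[
g_C(v,z_2)=\tfrac12(1+a-c)(1+a-b)>\tfrac12>4\theta>\varepsilon .
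\]
Since $\langle\bar z-v,z_2-\bar z\rangle=(b-c)\big(\frac{1+a+c}2-b\big)>0$, we get $z_3=\bar z$. The procedure stops there by \eqref{eq:gap}.
\end{proof}

\begin{theorem}\label{th:opt}
Let $f$ satisfy {\bf h1}, {\bf h2} and {\bf h4}, let $\theta_k\equiv\theta\in(0,1)$, and let $r(\theta)<t<R$. Each of the following occurs for some convex polygon $C\subset\R^2$ and some $C^\infty$ map $F:\R^2\to\R^2$ that satisfies \eqref{eq:maj} on all of $B(x_*,R)$.
\begin{itemize}
\item[a)] The Newton-CondG method, started at a suitable $x_0\in C\cap B(x_*,t)$, produces $\|x_1-x_*\|>t$.
\item[b)] Provided that $f'$ is convex, there is an admissible sequence of period two with $\|x_k-x_*\|=t$ for all $k$. If $\theta\le1/20$, this sequence can be taken to be the one generated by the Newton-CondG method.
\end{itemize}
In particular, $r(\theta)$ cannot be replaced by $t$ in Theorem~\ref{th:main}.
\end{theorem}
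\begin{proof}
By Corollary~\ref{cor:sandwich}, we can choose $\bar t$ with $r(\theta)<\bar t<\min\{t,\rho(0)\}$. Let $G$ be given by Lemma~\ref{lem:G}. For $s\in[\bar t,R)$, the iterates for the data $(F_s,sC,se)$ are $s$ times those for the data $(G,C,e)$.

For (a), take $C$ from Lemma~\ref{lem:C}(a) and take $s<t$ close to $t$. For (b), take $C$ from Lemma~\ref{lem:C}(b) and $s=t$. The step from $e$ to $\bar z$ is admissible, and it is the Newton-CondG step if $\theta\le1/20$. Since $G\circ T=T\circ G$ and $C=T(C)$, the same holds for the step from $\bar z$ to $e$.
\end{proof}

It remains to examine the rate and the tolerance range. We use $F(x)=x$, which satisfies {\bf A1} for every $f$ obeying {\bf h1} and {\bf h2}. The second example below exploits the classical zigzagging of the Frank--Wolfe method \cite{CC}.

\begin{proposition}\label{pr:rate}
Let $F(x)=x$ and $\theta_k\equiv\theta$.
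\begin{itemize}
\item[a)] If $\theta\ge1$ and $C=[0,1]$, the Newton-CondG sequence is constant for every $x_0\in(0,1]$.
\item[b)] Let $\theta\in(0,1)$, $\ell\in(0,1]$ and $C=[-\ell,1]\times[0,1]$. There are starting points arbitrarily close to $x_*=0$ for which the Newton-CondG sequence satisfies $\|x_{k+1}\|/\|x_k\|\to\sqrt{\theta/(1+\ell)}$.
\end{itemize}
Hence the range $\theta<1$ and the rate $\sqrt\theta$ in Theorem~\ref{th:main} are optimal.
\end{proposition}
\begin{proof}
Here $y_k=0$ and $\|s_k\|=\|x_k\|$. Item (a) holds because $g_C(0,x_0)=x_0^2$.

For (b), let $x_0$ have positive second coordinate and first coordinate equal to $\|x_0\|^2$. Such points form a semicircle in $C$ with an endpoint at $0$. Let $z_0=x_0,z_1,\dots$ be generated by P1--P2 with $y=0$ and no stopping test, and put $g_j=g_C(0,z_j)$.

If $\langle z_j,u_j\rangle<0$, then $z_{j+1}$ is interior to $[z_j,u_j]$, so $\langle z_{j+1},u_j\rangle=\|z_{j+1}\|^2$. By induction, every $z_j$ has positive second coordinate, and:
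\begin{itemize}
\item for even $j$, its first coordinate is $\|z_j\|^2$, $u_j=(-\ell,0)$ and $g_j=(1+\ell)\|z_j\|^2$;
\item for odd $j$, its first coordinate is $-\|z_j\|^2/\ell$, $u_j=(1,0)$ and $g_j=(1+1/\ell)\|z_j\|^2$.
\end{itemize}
Moreover, $\|z_{j+1}\|^2=\|z_j\|^2-g_j^2/\|u_j-z_j\|^2$ and $\ell\le\|u_j-z_j\|\le3$. Thus $\|z_j\|$ decreases to $0$ and $\|z_{j+1}\|/\|z_j\|\to1$.

The outer iterates form a subsequence of $\{z_j\}$. Since $\theta<1$, we have $x_{k+1}=z_j$ for the first index $j$ with $g_j\le\theta\|x_k\|^2$. If $i$ is the even number among $j-1$ and $j-2$, then
\[
(1+\ell)\|z_j\|^2\le\theta\|x_k\|^2<(1+\ell)\|z_i\|^2 .
\]
As $\|z_i\|/\|z_j\|\to1$, item (b) follows. Letting $\ell\downarrow0$ shows that the rate is optimal.
\end{proof}

\section{Convergence results under H\"older-like and Smale conditions}\label{sec:special}

We now apply the results to the two classes of functions considered in \cite{GM}. For the first class, the optimal radius is given by a minimization along a curve.

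\begin{theorem}\label{th:holder}
Suppose that, for some $K>0$ and $p\in(0,1]$,
\[
\big\|F'(x_*)^{-1}[F'(x)-F'(x_*+\tau(x-x_*))]\big\|\le K(1-\tau^p)\|x-x_*\|^p,\qquad x\in C,\ \tau\in[0,1].
\]
For $\theta\in(0,1)$ put
\[
H(a,c):=\frac{\sqrt{a^2+c^2}}{\int_0^1p\tau^{p-1}\sqrt{(\tau+a)^2+c^2}\,d\tau},\qquad
\bar r:=\Big[\frac1K\min_{(a,c)\in\Delta,\ \Theta(a,c)=\theta}H(a,c)\Big]^{1/p}.
\]
Then $\rho(\lambda_\theta)\le\bar r\le\rho(\theta)$, where
\begin{equation}\label{eq:rhoH}
\rho(\lambda)=\Big[\frac{(1-\lambda)(p+1)}{K(2p+1-\lambda)}\Big]^{1/p}.
\end{equation}
If $\{\theta_k\}\subset[0,\theta]$, $x_0\in C$ and $0<t_0=\|x_0-x_*\|<\bar r$, then the conclusions of Theorem~\ref{th:main} hold, with $L=pK/[(p+1)(1-Kt_0^p)]$ in \eqref{eq:order}. The radius $\bar r$ is optimal for this class in the sense of Theorem~\ref{th:opt}(a) and, if $p=1$, also in the sense of Theorem~\ref{th:opt}(b).
\end{theorem}
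\begin{proof}
Take $R=\infty$ and $f(t)=Kt^{p+1}/(p+1)-t$. Then {\bf A1} holds, and
\[
q(t)=\frac{pKt^p}{(p+1)(1-Kt^p)},\qquad tf''(t)=pKt^p .
\]
This gives {\bf h3}, {\bf h4}, the value of $L$ and \eqref{eq:rhoH}.

Here $(a,c)\in Y(t)$ if and only if $H(a,c)\le Kt^p$. The function $H$ decreases when $(a,c)$ moves along a ray toward the origin, where $\Theta=1$. Also, the level set $\{\Theta=\theta\}$ is compact, because $\Theta\le1-m^2$. Hence, for $t<\rho(0)$, we have $\vartheta(t)\le\theta$ if and only if $t\ge\bar r$. Since $\vartheta$ is nonincreasing and $r(\theta)<\rho(0)$, it follows that $r(\theta)=\bar r$. Now apply Corollary~\ref{cor:sandwich} and Theorems~\ref{th:main} and~\ref{th:opt}.
\end{proof}

\begin{theorem}\label{th:smale}
Suppose that $F$ is analytic and that, for some $\gamma>0$,
\[
\|F'(x_*)^{-1}F^{(j)}(x_*)\|\le j!\,\gamma^{j-1},\qquad j\ge2 .
\]
Let $\theta\in[0,1)$, and let $r(\theta)$ be the radius \eqref{eq:r} for $f(t)=t/(1-\gamma t)-2t$ and $R=1/\gamma$. Then $\rho(\lambda_\theta)\le r(\theta)\le\rho(\theta)$, where
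\[
\rho(\lambda)=\frac{5-3\lambda-\sqrt{(5-3\lambda)^2-8(1-\lambda)^2}}{4(1-\lambda)\gamma}.
\]
If $\{\theta_k\}\subset[0,\theta]$, $x_0\in C$ and $0<t_0=\|x_0-x_*\|<r(\theta)$, then the conclusions of Theorem~\ref{th:main} hold, with $p=1$ and $L=\gamma/[2(1-\gamma t_0)^2-1]$ in \eqref{eq:order}.
\end{theorem}
\begin{proof}
Let $x\in C$ with $t=\|x-x_*\|<1/\gamma$. The Taylor series at $0$ of the analytic map $\tau\mapsto F'(x_*+\tau(x-x_*))$ has radius of convergence greater than $1$, so it represents this map on $[0,1]$. Hence the left side of \eqref{eq:maj} is at most
\[
\sum_{j\ge2}j(\gamma t)^{j-1}(1-\tau^{j-1})=f'(t)-f'(\tau t),
\]
and {\bf A1} holds. Moreover, $q(t)=\gamma t/[2(1-\gamma t)^2-1]$, which gives {\bf h3} with $p=1$ and the formulas for $L$ and $\rho$. Apply Corollary~\ref{cor:sandwich} and Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
The Smale majorant satisfies {\bf h4} and has a convex derivative, so both parts of Theorem~\ref{th:opt} apply to it. Optimality always refers to the class of all maps with the given majorant. We do not claim it for the subclass of analytic maps, or for maps whose derivative is Lipschitz with the same constant in all directions.
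\end{remark}

\section{Numerical comparison}\label{sec:num}

Table~\ref{tab} evaluates \eqref{eq:rhoH} for $p=K=1$, where $\rho(\lambda)=2(1-\lambda)/(3-\lambda)$ and Newton's method has radius $2/3$. The last two columns enclose the optimal radius $r(\theta)$. For example, at $\theta=0.01$ the radius of \cite{GM} is about $10\%$ smaller than Newton's, whereas the true loss is below $1\%$.

\begin{table}[h]
\centering
\caption{Radii for $p=K=1$, rounded to three decimals}\label{tab}
\vspace{2mm}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\theta$ & $\rho(\sqrt{2\theta})$, from \cite{GM} & $\rho(\sqrt\theta)$, using \cite{GGO} & $\rho(\lambda_\theta)$ & $\rho(\theta)$\\
\hline
0.01 & 0.601 & 0.621 & 0.661 & 0.662\\
0.05 & 0.510 & 0.559 & 0.638 & 0.644\\
0.25 & 0.255 & 0.400 & 0.509 & 0.545\\
0.50 & -- & 0.255 & 0.321 & 0.400\\
0.90 & -- & 0.050 & 0.066 & 0.095\\
\hline
\end{tabular}
\end{table}

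\section*{Conclusion}

For majorants satisfying {\bf h4} and every tolerance $\theta\in(0,1)$, we have determined the largest ball in which each Newton-CondG iteration is guaranteed to reduce the error. When $f'$ is also convex, it is the largest convergence ball for Newton's method with feasible inexact projections and, if $\theta\le1/20$, for the Newton-CondG method itself. We have also identified the exact worst-case linear rate, and shown that constant tolerances preserve Newton's order at solutions in the relative interior. For larger tolerances, or for nonconvex $f'$, we leave open whether the Newton-CondG iterates must converge, nonmonotonically, from some larger ball.

\end{document}
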